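\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=1.2in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exa}[thm]{Example}
\newtheorem{que}[thm]{Question}
\newcommand{\pf}{\noindent{\bf Proof\ \ }}
\newcommand{\finpf}{\hfill$\Box$\par\bigskip}
\newcommand{\R}{{\bf R}}
\newcommand{\C}{{\bf C}}
\newcommand{\D}{{\bf D}}
\newcommand{\T}{{\bf T}}
\newcommand{\M}{{\bf M}}
\newcommand{\E}{{\rm E}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\adj}{adj}

\begin{document}
\title{Random disk matrices and the volume \\ of the numerical radius ball}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
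A disk matrix has field of values a disk centered at zero. Those found by optimizing the numerical radius have been observed to lie on a smooth manifold of real codimension $2n$. We ask which ones arise by chance. The field of values of an $n$-by-$n$ complex Gaussian matrix is such a disk to within relative error $\eps$ with probability asymptotic to a constant times $\eps^{2n}\log^{n-2}(1/\eps)$. Conditioned on this event, the matrix splits off a $2$-by-$2$ Jordan block in the limit, and for $n \ge 3$ its distance to the nearest disk matrix is a random power of $\eps$. The proofs use an exact model for a uniformly random point of the numerical radius ball, which also gives the volume of that ball in closed form.
\end{abstract}

\section{Introduction}
Let $\M^n$ denote the $n$-by-$n$ complex matrices, with the Frobenius norm $\|\cdot\|$, and let $\T$ and $\D$ denote the unit circle and the open unit disk. The field of values and numerical radius of $A \in \M^n$ are
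\[
W(A) = \{u^*Au : u \in \C^n,~ \|u\|=1\}
\qquad\mbox{and}\qquad
r(A) = \max\{|z| : z \in W(A)\}.
\]
When $W(A)$ is a disk centered at zero, $A$ is called a {\em disk matrix}. Han and Lewis \cite{HL} measure the failure of this property by the {\em divergence}
\[
\delta(A) ~=~ 1 - \frac{1}{r(A)} \min_{w \in \T}\, \max_{z \in W(A)} \mbox{Re}(w^*z).
\]

Disk matrices appear surprisingly often in numerical radius optimization \cite{LO,HL}. The explanation involves the {\em strongly certified} ones, for which the largest eigenvalue of $w^*A+wA^*$ is simple for every $w \in \T$ and the corresponding eigenvectors span $\C^n$. By \cite[Theorem 7.4]{LO}, as restated in \cite{HL}, these form a manifold of real codimension $2n$, relative to which $r$ is partly smooth. Han and Lewis generated random disk matrices by applying the proximal map of $r$ to normalized Gaussian inputs, and every one they obtained was strongly certified. Other disk matrices exist, such as
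\begin{equation} \label{split}
J \oplus B, \qquad \mbox{where} \quad
J = \left[\begin{array}{cc} 0 & 2 \\ 0 & 0 \end{array}\right], \quad B \in \M^{n-2}, \quad r(B)<1,
\end{equation}
for $n \ge 3$. They give an example of this form, and note that nothing like it emerged from their computations.

The experiment has a natural control. Omit the optimization, and keep only those Gaussian inputs whose divergence happens to be tiny. {\em How many survive, and what do they look like?} A count of equations suggests that a fraction of order $\eps^{2n}$ have divergence at most $\eps$, and that they lie near the strongly certified manifold. For $n \ge 3$ the count is misleading. The fraction is larger by a factor $\log^{n-2}(1/\eps)$, and the survivors converge in distribution to matrices unitarily similar to those in (\ref{split}). Thus chance selects the very disk matrices that the optimization experiment missed.

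Earlier work on random fields of values concerns large $n$. Collins, Gawron, Litvak and \.Zyczkowski \cite{CGLZ} prove convergence to a disk, and results of Bao and Cipolloni \cite{BC} show that the divergence is then of order $n^{-2/3}(\log n)^{2/3}$. We instead fix $n$ and let the divergence shrink. Our approach is to follow Lebesgue measure through Ando's representation of the ball $\{r \le 1\}$ \cite{Ando}, which Crouzeix \cite{Cro} used to parametrize disk matrices. The outcome is a relative of Krishnapur's spherical ensemble \cite{Kri}, explicit enough to give the volume of the ball for every $n$. We know of no earlier formula for this volume, or for the conditional law.

\section{A conditioning experiment}
We first fix some notation. For $A \in \M^n$ and $w \in \T$, define
\[
H_A(w) = I - \tfrac12(w^*A+wA^*) \qquad\mbox{and}\qquad q_A(w) = \det H_A(w).
\]
Then $r(A) \le 1$ exactly when each $H_A(w)$ is positive semidefinite, and in that case $W(A)$ is the unit disk exactly when $q_A=0$. The function $q_A$ belongs to the space $\cT_n$ of real trigonometric polynomials $\sum_{|k| \le n} q_kw^k$. We write $\disc A$ for the discriminant of $w^nq_A(w)$, regarded as a polynomial of degree $2n$. Volume in $\M^n$ is Lebesgue measure in the real and imaginary parts of the entries, and volume in $\cT_n$ is Lebesgue measure in $(q_0,q_1,\ldots,q_n) \in \R \times \C^n$. A {\em Gaussian} matrix has independent standard complex normal entries. Throughout, $\ell = \log(1/\eps)$.

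For $n \ge 2$ and $B \in \M^{n-2}$, put
\[
\nu(B) ~=~ \vol\{q \in \cT_n : 0 \le q \le 2q_B \mbox{ on } \T\}.
\]
Let $B_0$ be a random matrix in $\{B \in \M^{n-2}: r(B)<1\}$ with density proportional to $|\disc B|^{-1/2}$. Proposition \ref{triangular} shows that this density is integrable, and how to sample from it. When $n=2$, the block $B$ is absent and $q_B=1$.

\begin{thm}[Nearly circular fields of values] \label{main}
Let $Y \in \M^n$ be Gaussian, with $n \ge 2$. As $\eps \downarrow 0$,
\[
\Pr\{\delta(Y) \le \eps\} ~\sim~ \gamma_n\, \eps^{2n} \log^{n-2}(1/\eps),
\]
where
\[
\gamma_n ~=~ \frac{(2n+1)\,(n^2-1)!\;4^{n^2}}{2\pi^n\,(n-2)!\,\prod_{l=1}^{n-1} l!\,(l-1)!}\;
\E \frac{\nu(B_0)}{(4+\|B_0\|^2)^{n^2}} ~>~ 0.
\]
Conditioned on $\delta(Y) \le \eps$, the matrix $Y/r(Y)$ converges in distribution to
\[
Q^*(J \oplus B)Q,
\]
where $Q$ is a Haar unitary matrix, and $B$ is independent of $Q$ with density proportional to
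\[
\frac{\nu(B)}{(4+\|B\|^2)^{n^2}\,|\disc B|^{1/2}} \qquad \mbox{on}~ \{B \in \M^{n-2} : r(B)<1\}.
\]
\end{thm}

The null space of $H_{J \oplus B}(w)$ is spanned by $(1,w,0,\ldots,0)$, so for $n \ge 3$ the limit is almost surely not strongly certified.

One might also expect a matrix with divergence $\eps$ to lie within $O(\eps)$ of a disk matrix. Our second result shows that it is typically much farther away. Let $d(A)$ denote the distance from $A$ to the set of disk matrices.

\begin{thm}[Distance to the nearest disk matrix] \label{distance}
Let $Y \in \M^n$ be Gaussian, with $n \ge 3$. For $\frac12 \le s \le 1$,
\[
\lim_{\eps \downarrow 0} \Pr\Big\{ \frac{d(Y)}{r(Y)} < \delta(Y)^s ~\Big|~ \delta(Y) \le \eps \Big\} ~=~ (2-2s)^{n-2}.
\]
\end{thm}

The mechanism behind both results is visible in a small example.

\begin{exa}[A weighted cycle] \label{cycle}
{\rm For small $b,c \in \C$, consider
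\[
A ~=~ \left[\begin{array}{ccc} 0&2&0 \\ 0&0&b \\ c&0&0 \end{array}\right].
\]
The eigenvalues of $\frac12(w^*A+wA^*)$ solve
\[
\lambda^3 - \Big(1+\frac{|b|^2+|c|^2}{4}\Big)\lambda ~=~ \frac12\mbox{Re}(bc\,w^{-3}),
\]
so $\delta(A) \sim \frac12|bc|$ as $b,c \to 0$. Disk matrices are singular, so $d(A)=\min\{|b|,|c|\}$. The part of the unit bidisk where $|bc| \le \eps$ has volume $\pi^2\eps^2(1+2\ell)$. On most of it, both $b$ and $c$ are small and yet much larger than $\eps$.}
\end{exa}

\section{Random Ando representations}
In this section and the next, $n \ge 1$. Ando's theorem \cite{Ando} says that $r(A) \le 1$ if and only if $A=2SUC$, with $U$ unitary and $S,C$ positive semidefinite satisfying $S^2+C^2=I$. It helps to drop the normalization of the pair $(S,UC)$. Given $F,G \in \M^n$ for which $R=F^*F+G^*G$ is invertible, define
\[
A(F,G) ~=~ 2R^{-1/2}F^*GR^{-1/2}.
\]
Then
\begin{equation} \label{factor}
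(G-wF)^*(G-wF) ~=~ R^{1/2}H_{A(F,G)}(w)R^{1/2} \qquad (w \in \T).
\end{equation}
Multiplying $F$ and $G$ on the left by the same unitary matrix leaves $A(F,G)$ unchanged. Multiplying them on the right by the same invertible matrix changes it by a unitary similarity.

When $F$ is invertible, we write $X=F^*F$ and $K=F^{-1}G$, and denote the eigenvalues of $K$ by $z=(z_1,\ldots,z_n)$. Define
\[
\Delta(z)=\prod_{i<j}(z_j-z_i), \qquad \Lambda(z)=\prod_{i,j}(1-z_iz_j^*), \qquad \Omega(z)=|\Delta(z)|^2\Lambda(z).
\]
Grouping the factors of a Vandermonde determinant shows, for nonzero $z_j$,
\begin{equation} \label{vandermonde}
\Omega(z) ~=~ \Delta(z_1,1/z_1^*,\ldots,z_n,1/z_n^*) \prod_j (z_j^*)^{2n-1}.
\end{equation}

Let ${\mathcal C}$ be the set of pairs $(R,M)=(R,R^{1/2}AR^{1/2})$ with $R$ positive definite and $r(A)<1$. In these coordinates,
\begin{equation} \label{cone}
dR\,dM ~=~ (\det R)^{2n}\,dR\,dA.
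\end{equation}
The count in the next lemma belongs to the classical theory of the equation $X+\frac14M^*X^{-1}M=R$ (see \cite{ERR}), but we include a proof.

\begin{lem} \label{jacobian}
For positive definite $X$ and $K \in \M^n$, the map
\[
(X,K) ~\mapsto~ (R,M) = (X+K^*XK,~2XK)
\]
has Jacobian $4^{n^2}(\det X)^{2n}|\Lambda(z)|$. Its value lies in ${\mathcal C}$ unless some $z_j \in \T$. Almost every point of ${\mathcal C}$ has exactly $2^n$ preimages, and exactly one of them has $z \in \D^n$.
\end{lem}

\pf
The change of variables $(X,K) \mapsto (X,M)$ has Jacobian $(\det 2X)^{2n}$. For fixed $M$, the derivative of $R=X+\frac14M^*X^{-1}M$ is the map $E \mapsto E-K^*EK$ on Hermitian matrices, whose determinant is $\Lambda(z)$. This proves the first claim, and the second follows from (\ref{factor}).

Every preimage of $(R,M)$ satisfies
\begin{equation} \label{quadratic}
wR-\tfrac12(M+w^2M^*) ~=~ (wK^*-I)X(K-wI) \qquad (w \in \C).
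\end{equation}
For almost every $(R,M) \in {\mathcal C}$, the matrix $M$ is invertible and the determinant of the left-hand side has $2n$ simple zeros. These form $n$ pairs $\{\zeta,1/\zeta^*\}$, and by (\ref{quadratic}) the spectrum of $K$ contains one zero from each pair. An eigenvector of $K$ spans the null space of the left-hand side at the corresponding zero. Hence the spectrum determines $K$, and then $X=\frac12MK^{-1}$.

It remains to see that every choice of zeros occurs. Ando's theorem gives one preimage, from $(F,G)=(SR^{1/2},UCR^{1/2})$. By unitary transformations on the left and right, make $F$ and $G$ upper triangular, with any chosen eigenvalue last. Replace their last diagonal entries $(f,g)$ by $(g^*,f^*)$, and undo the transformations. This preserves both $F^*F+G^*G$ and $F^*G$, and replaces the chosen eigenvalue $\zeta$ by $1/\zeta^*$.
\finpf

We need two standard facts about the complex Wishart distribution \cite{Goo}. Let $\omega_n=\int e^{-\tr X}dX$, the integral being over positive definite matrices. First, $F \mapsto F^*F$ carries Lebesgue measure to $(\pi^{n^2}/\omega_n)\,dX$. Since $dG=(\det X)^n dK$, it follows that
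\begin{equation} \label{wishart}
dF\,dG \quad \mbox{is carried to} \quad \frac{\pi^{n^2}}{\omega_n}(\det X)^n\,dX\,dK.
\end{equation}
Secondly,
\[
\int (\det X)^{2n}e^{-\tr X}dX ~=~ \omega_n\prod_{j=0}^{n-1}\frac{(2n+j)!}{j!}.
\]
Combining these facts with (\ref{cone}) and Lemma \ref{jacobian}, and noting $\tr R=\|F\|^2+\|G\|^2$, we obtain our basic formula. For independent Gaussian $F,G$ and any measurable $\phi \ge 0$,
\begin{equation} \label{basic}
\int_{r(A)<1} \phi(A)\,dA ~=~ (4\pi)^{n^2}\prod_{j=0}^{n-1}\frac{j!}{(2n+j)!}\;
\E\Big[\phi\big(A(F,G)\big)\,|\det F|^{2n}\Lambda(z)\,{\bf 1}_{\D^n}(z)\Big].
\end{equation}

The weight on the right depends only on the diagonal of a triangular form of the pair. We therefore use the following version of the calculation behind the spherical ensemble \cite{Kri}.

\begin{lem} \label{schur}
Write $(F,G)=(V\tilde FQ,V\tilde GQ)$, where $V,Q$ are unitary and $\tilde F,\tilde G$ are upper triangular, with diagonal entries $f_j>0$ and $z_jf_j$ respectively. Up to a constant factor, $dF\,dG$ is the image of
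\[
|\Delta(z)|^2\prod_j f_j^{2n+1}\;df\,dz\,dN\,dV\,dQ,
\]
where $dN$ is Lebesgue measure on the entries of $\tilde F$ and $\tilde G$ above the diagonal, and $dV,dQ$ are Haar measure.
\end{lem}

\pf
Replacing $G$ by $GF^{-1}$ contributes the factor $\prod f_j^{2n}$. The Schur decomposition $GF^{-1}=VTV^*$ contributes $|\Delta(z)|^2$, by Ginibre's formula \cite[equation (12)]{Kri}. Orthonormalizing the rows of $V^*F$ from the bottom gives $V^*F=\tilde FQ$, and contributes $\prod f_j^{2j-1}$. Finally, passing from the entries of $T$ above the diagonal to those of $\tilde G=T\tilde F$ contributes $\prod f_j^{-2(j-1)}$.
\finpf

To describe the resulting model, define
\[
Z_n ~=~ \frac{1}{n!}\int_{\D^n}\Omega(z)\prod_j(1+|z_j|^2)^{-2n-1}\,dz.
\]
Let $E_j \subset \C^n \times \C^n$ consist of the pairs of vectors supported on the first $j$ coordinates. Choose, independently,
\begin{itemize}
\item a point $z \in \D^n$ with density proportional to the integrand of $Z_n$;
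\item for $j=2,\ldots,n$, a number $\beta_j$ with the $\mbox{Beta}(2n+1,j-1)$ distribution;
\item for $j=2,\ldots,n$, a Gaussian vector $x_j \in E_{j-1}$;
\item a Haar unitary matrix $Q$.
\end{itemize}
With $e_j$ the standard basis vectors, set $d_j=(e_j,z_je_j)/\sqrt{1+|z_j|^2}$. Define orthonormal vectors $v_j \in E_j$ by $v_1=d_1$ and
\begin{equation} \label{recursion}
v_j ~=~ \sqrt{\beta_j}\,d_j+\sqrt{1-\beta_j}\,u_j,
\end{equation}
where $u_j$ is the normalized component of $x_j$ orthogonal to $v_1,\ldots,v_{j-1}$.

\begin{thm}[A uniformly random point of the ball] \label{model}
Let $F,G$ be the upper triangular matrices whose $j$th columns are the two halves of $v_j$. Then $A=2Q^*F^*GQ$ is uniformly distributed on the ball $\{r \le 1\}$, and
\begin{equation} \label{product}
q_A = \xi\,p_z, \qquad \mbox{where} \quad \xi=\beta_2\beta_3\cdots\beta_n \quad\mbox{and}\quad p_z(w)=\prod_j\frac{|w-z_j|^2}{1+|z_j|^2}.
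\end{equation}
Furthermore,
\begin{equation} \label{prevolume}
\vol\{r \le 1\} ~=~ 4^{n^2}\pi^{n^2-n}Z_n\prod_{j=0}^{n-1}\frac{(2n)!}{j!\,(2n+j)!}.
\end{equation}
\end{thm}

\pf
Apply Lemma \ref{schur} to a Gaussian pair. The entries above the diagonal are Gaussian. The numbers $s_j=f_j^2(1+|z_j|^2)$ have the $\mbox{Gamma}(n+1)$ distribution. The point $z$ has density
\[
|\Delta(z)|^2\prod_j(1+|z_j|^2)^{-n-1} \Big/ \Big(n!\prod_{k=0}^{n-1}\frac{\pi\,k!\,(n-1-k)!}{n!}\Big),
\]
the constant following from the orthogonality of monomials. All these variables are independent. The weight in (\ref{basic}) is
\[
\Lambda(z){\bf 1}_{\D^n}(z)\prod_j s_j^n(1+|z_j|^2)^{-n}.
\]
Since $\E s_j^n=(2n)!/n!$, taking $\phi=1$ gives (\ref{prevolume}). The weight preserves independence, changes the law of each $s_j$ to $\mbox{Gamma}(2n+1)$, and gives $z$ the law in the model. By (\ref{basic}), $A(F,G)$ is uniform under the weighted law.

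The $j$th column of the triangular pair has the form $x_j+\sqrt{s_j}\,d_j$. We orthonormalize these columns in order, which changes $A(F,G)$ by a unitary similarity that $Q$ absorbs. The earlier columns span a subspace of complex dimension $j-1$ in the space $E_{j-1}$, which has dimension $2j-2$ and is orthogonal to $d_j$. The residual of the $j$th column is therefore $\sqrt{s_j}\,d_j+\sqrt{t_j}\,u_j$. Given $z$, $s$ and the earlier columns, $t_j$ has the $\mbox{Gamma}(j-1)$ distribution and $u_j$ is independently uniform on the unit sphere of the orthogonal complement in $E_{j-1}$. Setting $\beta_j=s_j/(s_j+t_j)$ gives the joint law in (\ref{recursion}). Finally, (\ref{product}) follows by taking determinants in (\ref{factor}).
\finpf

The same tools identify the matrix $B_0$.

\begin{prop} \label{triangular}
Let $F,G \in \M^n$ be upper triangular, with independent standard complex normal entries on and above the diagonal, and let $Q$ be an independent Haar unitary matrix. Then $B=Q^*A(F,G)Q$ has density proportional to $|\disc B|^{-1/2}$ on $\{r<1\}$.
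\end{prop}

\pf
After multiplying rows by phases, the triangular pair has density proportional to $e^{-\tr R}\prod f_j^3$ in the variables $(f,z,N)$. By Lemma \ref{schur}, its rotation by independent Haar matrices $V$ and $Q$ has Lebesgue density proportional to
\[
e^{-\tr R}(\det X)^{1-n}|\Delta(z)|^{-2}.
\]
By (\ref{wishart}) and Lemma \ref{jacobian}, each preimage of $(R,M)$ contributes to the density of $(R,M)$ a constant times
\[
e^{-\tr R}(\det X)^{1-2n}|\Omega(z)|^{-1}.
\]
Now (\ref{factor}) gives
\[
\det R \cdot w^nq_B(w) ~=~ \det X \cdot \prod_j(w-z_j)(1-z_j^*w).
\]
Taking discriminants and using (\ref{vandermonde}), we deduce
\[
(\det R)^{2n-1}|\disc B|^{1/2} ~=~ (\det X)^{2n-1}|\Omega(z)|.
\]
Thus all $2^n$ preimages contribute equally, and by (\ref{cone}) the density of $(R,B)$ is a function of $R$ times $|\disc B|^{-1/2}$.
\finpf

\section{The volume of the ball}
To complete formula (\ref{prevolume}) we must evaluate $Z_n$. The method, passing to roots and reducing the integral to a Pfaffian or a determinant, was used for bodies of scalar polynomials by Chern and Vaaler \cite{CV} and by Sinclair \cite{Sin}.

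\begin{thm}[Volume of the numerical radius ball] \label{volume}
For every $n \ge 1$,
\[
\vol\{A \in \M^n : r(A) \le 1\} ~=~ \pi^{n^2}\prod_{j=0}^{n-1}\bigg(\frac{(n+j)!}{(2n+j)!}\sum_{l=-j}^{j}\binom{2n}{n+l}\bigg).
\]
\end{thm}

\pf
By (\ref{vandermonde}), $\Omega(z)$ is the determinant of order $2n$ with rows $(z_j^k)_k$ and $\big((z_j^*)^{2n-1-k}\big)_k$, for $j=1,\ldots,n$, where $k=0,\ldots,2n-1$. De Bruijn's formula \cite{dB} therefore expresses $Z_n$ as the Pfaffian of the matrix with entries
\[
\int_{\D}\frac{\zeta^k(\zeta^*)^{2n-1-l}-\zeta^l(\zeta^*)^{2n-1-k}}{(1+|\zeta|^2)^{2n+1}}\,d\zeta.
\]
By rotational symmetry, these vanish unless $k+l=2n-1$. Substituting $t=|\zeta|^2/(1+|\zeta|^2)$, we obtain
\begin{eqnarray*}
Z_n &=& \prod_{k=0}^{n-1}\pi\int_0^{1/2}\Big(t^k(1-t)^{2n-1-k}-t^{2n-1-k}(1-t)^k\Big)\,dt \\
&=& \prod_{k=0}^{n-1}\bigg(\frac{\pi\,k!\,(2n-1-k)!}{4^n\,(2n)!}\sum_{l=k+1}^{2n-1-k}\binom{2n}{l}\bigg),
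\end{eqnarray*}
by the binomial expression for the incomplete beta integral. Now substitute in (\ref{prevolume}) and put $j=n-1-k$.
\finpf

For $n=1,2,3$ the volumes are $\pi$, $\frac{7}{20}\pi^4$ and $\frac{155}{21168}\pi^9$. For comparison, the unit ball of the spectral norm has volume $\pi^{n^2}\prod_{j<n}j!/(n+j)!$ \cite{Hua}. Each binomial sum above lies between $4^n/(2n+1)$ and $4^n$. Stirling's formula then shows that the $2n^2$-th root of the ratio of the two volumes converges to $16/3^{9/4} \approx 1.351$.

\section{Conditioning on small divergence}
From now on, $n \ge 2$. By (\ref{product}), a uniformly random matrix is nearly a disk matrix only when the product $\xi$ is small. The next lemma says that, in that case, all of its factors are likely to be small.

\begin{lem} \label{corner}
Fix an integer $k \ge 1$ and a number $a>0$. Let $g$ and $\Theta \ge 0$ be bounded measurable functions on $[0,1]^k$, both continuous at zero, and let $\xi$ denote the product of the coordinates of $\beta \in [0,1]^k$. Then
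\[
\lim_{\eps \downarrow 0}\frac{1}{\eps^a\ell^{k-1}}\int_{\xi \le \eps\Theta(\beta)} g(\beta)\,\xi^{a-1}\,d\beta ~=~ \frac{g(0)\,\Theta(0)^a}{a\,(k-1)!}.
\]
For $\ell \ge 1$, the quotient has a bound depending only on $k$, $a$, $\sup|g|$ and $\sup\Theta$.
\end{lem}

\pf
Under Lebesgue measure, $\xi$ has density $\log^{k-1}(1/t)/(k-1)!$ on $(0,1)$. This gives the limit for constant $g$ and $\Theta$, and the bound in general. Now fix $\tau>0$. If some coordinate exceeds $\tau$, then the product of the others is $O(\eps)$. That region therefore contributes $O(\eps^a\ell^{k-2})$ to the integral, and nothing for small $\eps$ if $k=1$. On the remaining cube $[0,\tau]^k$, both functions are close to their values at zero when $\tau$ is small.
\finpf

We also need the Jacobian of scalar spectral factorization.

\begin{lem} \label{scalar}
For any strictly positive $p \in \cT_n$, with $z$ distributed as in the model,
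\[
\vol\{q \in \cT_n : 0 \le q \le p\} ~=~ \frac{Z_n}{2n+1}\,\E\Big(\min_{\T}\frac{p}{p_z}\Big)^{2n+1}.
\]
\end{lem}

\pf
By the Fej\'er--Riesz theorem, almost every nonnegative $q \in \cT_n$ can be written as $a\prod|w-z_j|^2$, with $a>0$ and $z \in \D^n$, in exactly $n!$ ways. Then $w^nq(w)=a\prod(w-z_j)(1-\zeta_jw)$ with $\zeta_j=z_j^*$. The real Jacobian of $(a,z) \mapsto q$ is the modulus of the complex Jacobian of the map from the independent variables $(a,z,\zeta)$ to the $2n+1$ coefficients of this polynomial.

The map from $(a,z,\zeta)$ to the leading coefficient $c=a\prod(-\zeta_j)$ and the roots $z_j,1/\zeta_j$ has Jacobian of modulus $\prod|\zeta_j|^{-1}$. The map from these to the coefficients has Jacobian $\pm c^{2n}$ times the Vandermonde determinant of the roots. By (\ref{vandermonde}), the product has modulus $a^{2n}\Omega(z)$. Writing $q=\xi p_z$, with $\xi>0$, we deduce
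\[
dq ~=~ \frac{1}{n!}\,\xi^{2n}\,\Omega(z)\prod_j(1+|z_j|^2)^{-2n-1}\,d\xi\,dz.
\]
Now integrate over $0<\xi \le \min_\T p/p_z$.
\finpf

Inside the ball, it is convenient to work first with
\[
\eta(A) ~=~ \max_{w \in \T}\lambda_{\min}\big(H_A(w)\big) ~=~ 1-r(A)\big(1-\delta(A)\big).
\]
We denote by $\mu_A(w)$ the product of the $n-1$ largest eigenvalues of $H_A(w)$, so that $q_A=\lambda_{\min}(H_A)\,\mu_A$.

\begin{prop} \label{core}
Let $\phi$ be a bounded function on $\{r \le 1\}$, continuous except perhaps at zero. Then
\[
\lim_{\eps \downarrow 0}\frac{1}{\eps^{2n+1}\ell^{n-2}}\int_{r<1,\;\eta \le \eps}\phi(A)\,dA
~=~ \alpha_n\,\E\Big[\nu(B_0)\,\phi\big(Q^*(J \oplus B_0)Q\big)\Big],
\]
where $Q$ is a Haar unitary matrix independent of $B_0$, and
\[
\alpha_n ~=~ \frac{4^{n^2}\pi^{n^2-n}}{(n-2)!\,\prod_{l=1}^{n-1}l!\,(l-1)!}.
\]
\end{prop}

\pf
We use Theorem \ref{model}. Fix $(z,x,Q)$, and regard the matrix as a function $A(\beta)$ of $\beta=(\beta_2,\ldots,\beta_n)$. For almost every choice of $(z,x,Q)$, the recursion (\ref{recursion}) is well defined, and hence continuous, near $\beta=0$. By (\ref{product}), when $\xi>0$ the condition $\eta \le \eps$ is equivalent to
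\[
\xi \le \eps\,\Theta(\beta), \qquad \mbox{where} \quad \Theta(\beta)=\min_{\T}\frac{\mu_{A(\beta)}}{p_z}.
\]
The function $\Theta$ is continuous at zero. It is also uniformly bounded. Indeed, the eigenvalues of $H_A(w)$ lie in $[0,2]$, so $\mu_A \le 2^{n-1}$, while the maximum of $p_z$ is at least its geometric mean $\prod(1+|z_j|^2)^{-1} \ge 2^{-n}$.

The density of $\beta$ is
\[
\kappa\,\xi^{2n}\prod_{j=2}^n(1-\beta_j)^{j-2}, \qquad \mbox{where} \quad
\kappa=\prod_{l=1}^{n-1}\frac{(2n+l)!}{(2n)!\,(l-1)!}.
\]
Lemma \ref{corner}, with $k=n-1$ and $a=2n+1$, and dominated convergence show that the required limit is
\begin{equation} \label{limit}
\frac{\kappa\,\vol\{r \le 1\}}{(2n+1)\,(n-2)!}\;\E\Big[\phi\big(A(0)\big)\,\Theta(0)^{2n+1}\Big].
\end{equation}

We next identify $A(0)$. When $\beta=0$, the vectors $v_1,v_2$ form an orthonormal basis of $E_1$. The vectors $v_3,\ldots,v_n$ therefore arise by orthonormalizing $x_3,\ldots,x_n$ after setting their $E_1$-components to zero. Consequently
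\[
F=\left[\begin{array}{cc} f&0 \\ 0&F' \\ 0&0 \end{array}\right]
\qquad\mbox{and}\qquad
G=\left[\begin{array}{cc} g&0 \\ 0&G' \\ 0&0 \end{array}\right],
\]
where $f$ and $g$ are the rows of a $2$-by-$2$ unitary matrix. The pair $(F',G')$ is the orthonormalization of an upper triangular Gaussian pair in $\M^{n-2}$, and is independent of $z$. The block $2f^*g$ is unitarily similar to $J$. By Proposition \ref{triangular}, the block $B'=2(F')^*G'$ has the law of $B_0$, up to a Haar unitary similarity.

Since $H_J(w)$ has eigenvalues $0$ and $2$, we have $\mu_{A(0)}=2q_{B'}$. Averaging first over $Q$, and then over $z$ by Lemma \ref{scalar}, shows that the expectation in (\ref{limit}) equals
\[
\frac{2n+1}{Z_n}\,\E\Big[\nu(B_0)\,\phi\big(Q^*(J \oplus B_0)Q\big)\Big].
\]
Formula (\ref{prevolume}) now gives the constant $\alpha_n$.
\finpf

To pass from $\eta$ to the divergence, we remove the radial variable. Call a function on $\M^n \setminus \{0\}$ {\em scale-invariant} if it is constant on open rays from zero, and set
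\[
\rho(A) ~=~ \big(r(A)/\|A\|\big)^{2n^2} ~\le~ 1.
\]

\begin{lem} \label{radial}
Let $\psi \ge 0$ be bounded, measurable and scale-invariant, and let $Y$ be Gaussian. If
\[
\int_{r<1,\;\eta \le \eps}\psi\rho\;dA ~=~ \big(c+o(1)\big)\,\eps^{2n+1}\ell^{n-2},
\]
then
\[
\E\big[\psi(Y)\,{\bf 1}_{\delta(Y) \le \eps}\big] ~=~ \Big(\frac{(2n+1)\,(n^2-1)!}{2\pi^{n^2}}\,c+o(1)\Big)\,\eps^{2n}\ell^{n-2}.
\]
\end{lem}

\pf
Put $p=2n^2$ and $\Phi(t)=\int_{r<1,\,\delta \le t}\psi\rho\;dA$. The direction of $Y$ is uniform, and the Frobenius unit ball has volume $\pi^{n^2}/(n^2)!$. By polar coordinates, the expectation is therefore $(n^2)!\,\pi^{-n^2}\Phi(\eps)$.

The condition $\eta \le \eps$ means $\delta \le 1-(1-\eps)/r$. Hence the integral in the hypothesis is
\[
\int_{1-\eps}^1\Phi\Big(1-\frac{1-\eps}{r}\Big)\,p\,r^{p-1}\,dr
~=~ p\,(1-\eps)^p\int_0^\eps\frac{\Phi(t)}{(1-t)^{p+1}}\,dt
~=~ \big(p+o(1)\big)\int_0^\eps\Phi.
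\]
Since $\Phi$ is nondecreasing, $\Phi(\eps)$ lies between its averages over $[(1-\tau)\eps,\eps]$ and $[\eps,(1+\tau)\eps]$. Letting first $\eps$ and then $\tau$ approach zero gives $\Phi(\eps)/(\eps^{2n}\ell^{n-2}) \to (2n+1)c/p$.
\finpf

\noindent{\bf Proof of Theorem \ref{main}\ \ }
Let $\psi \ge 0$ be continuous and scale-invariant. Apply Proposition \ref{core} to $\phi=\psi\rho$, noting that $\rho(J \oplus B)=(4+\|B\|^2)^{-n^2}$ when $r(B)<1$. By Lemma \ref{radial},
\[
\frac{\E[\psi(Y){\bf 1}_{\delta(Y) \le \eps}]}{\eps^{2n}\ell^{n-2}}
~\to~ \frac{(2n+1)\,(n^2-1)!}{2\pi^{n^2}}\,\alpha_n\,
\E\,\frac{\nu(B_0)\,\psi\big(Q^*(J \oplus B_0)Q\big)}{(4+\|B_0\|^2)^{n^2}}.
\]
The case $\psi=1$ gives the probability, whose constant is positive because $\nu(B)>0$ when $r(B)<1$. Dividing by that case gives the limit law.
\finpf

\section{The nearest disk matrix}
Suppose now that $m=n-2 \ge 1$. We call a matrix $Q^*(J \oplus B)Q$ {\em regular} if $Q$ is unitary, $r(B)<1$, and both $\det B$ and $\disc B$ are nonzero. The limit in Proposition \ref{core} is almost surely regular. Around such a matrix, the geometry is that of $m$ copies of Example \ref{cycle}.

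\begin{thm}[Normal crossings] \label{crossing}
Around any regular matrix $A_0$ there are real-analytic functions $h$, $b$ and $c$, with values in $\R^5$, $\C^m$ and $\C^m$, that vanish at $A_0$ and have jointly surjective derivative there, such that
\[
q_A ~=~ L_A\big(h(A),~b_1(A)c_1(A),\ldots,b_m(A)c_m(A)\big).
\]
Here $L_A \colon \R^5 \times \C^m \to \cT_n$ is a real-linear isomorphism depending continuously on $A$.
\end{thm}

\pf
We may assume $A_0=J \oplus B$. For $w \in \C$, define $P_A(w)=wI-\frac12(A+w^2A^*)$, so that $\det P_A(w)=w^nq_A(w)$. We have
\begin{equation} \label{null}
P_A(w)^*=(w^*)^2P_A(1/w^*), \qquad (w,1)\,P_J(w)=0, \qquad P_J(w)\,(1,w)^T=0.
\end{equation}
Let $S_A(w)$ be the matrix obtained from $P_A(w)$ by deleting the first row and column. At $A_0$, its determinant $w\det P_B(w)$ has simple zeros $\zeta_0=0,\zeta_1,\ldots,\zeta_m$ in $\D$. These continue to analytic functions of $A$.

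For $i \ge 1$, the adjugate of $S_A(\zeta_i)$ has rank one, so we can factor it analytically as $x_iy_i^T$. Define $b_i$ and $c_i$ by
\begin{equation} \label{bc}
P_A(\zeta_i)\,(0,x_i^T)^T=b_ie_1 \qquad\mbox{and}\qquad (0,y_i^T)\,P_A(\zeta_i)=-c_ie_1^T.
\end{equation}
Expanding along the first row and column gives $\det P_A(\zeta_i)=b_ic_i$. At $A_0$, the vectors $x_i$ and $y_i$ consist of a zero followed by right and left null vectors $\hat x_i$ and $\hat y_i$ of $P_B(\zeta_i)$, so $b_i=c_i=0$ there. Define
\[
h(A) ~=~ \big(\det P_A(\zeta_0),~q_A(1),~q_A(\sqrt{-1}),~q_A(-1)\big) ~\in~ \C \times \R^3.
\]

Consider the linear map sending $q \in \cT_n$ to the values of $w^nq(w)$ at $\zeta_0,\ldots,\zeta_m$ and the values of $q$ at $1,\sqrt{-1},-1$. Both spaces have real dimension $2n+1$. At $A_0$ the map is injective. Indeed, if all the values vanish then $q_{\pm n}=0$, and $w^{n-1}q(w)$ is a polynomial of degree at most $2m+2$ vanishing at $2m+3$ points, namely $\zeta_i$ and $1/\zeta_i^*$ for $i \ge 1$ and the three points of $\T$. The map is therefore invertible for $A$ near $A_0$, and we take $L_A$ to be its inverse.

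It remains to check surjectivity. Put $u=(1,w)^T$. Since $\adj H_{A_0}(w)=q_B(w)\,uu^* \oplus 0$, the derivative of $q_A$ at $A_0$ depends only on the leading $2$-by-$2$ block $E$ of the perturbation, and equals
\[
-q_B(w)\,\mbox{Re}(w^*u^*Eu).
\]
As $E$ varies, this fills the five-dimensional space $q_B\cT_2$. Its members vanish at $\zeta_1,\ldots,\zeta_m$, so by the previous paragraph the derivative of $h$ is onto $\R^5$.

Now perturb only the off-diagonal blocks, by $C$ above the diagonal and $C'$ below. The derivative of $h$ is then zero. Put $a(w)=(w,1)\big(C+w^2(C')^*\big)$, an arbitrary cubic polynomial with row vector coefficients. Multiply the first equation in (\ref{bc}) on the left by $(\zeta_i,1,0,\ldots,0)$ and the second on the right by $(1,\zeta_i,0,\ldots,0)^T$, and differentiate using (\ref{null}). Up to nonzero factors, the derivatives of $b_i$ and $c_i^*$ are
\[
a(\zeta_i)\,\hat x_i \qquad\mbox{and}\qquad a(1/\zeta_i^*)\,\overline{\hat y_i}.
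\]
These are the $2m$ numbers $a(\zeta)x_\zeta$, where $\zeta$ runs over the zeros of $\det P_B$ and $x_\zeta$ is a null vector of $P_B(\zeta)$. The vectors $(x_\zeta,\zeta x_\zeta) \in \C^{2m}$ are eigenvectors of the companion matrix of $P_B$ for distinct eigenvalues, and so are linearly independent. Hence polynomials $a$ of degree at most one already realize all values of the $2m$ numbers.
\finpf

Near $A_0$, the function $\mu_A$ is bounded away from zero, and only the smallest eigenvalue of $H_A(w)$ can vanish. The matrices nearby with field of values the unit disk are therefore given by $h=0$ and $b_ic_i=0$ for all $i$. They form $2^{n-2}$ manifolds of codimension $2n+1$, crossing normally. Each of the $n-2$ crossings accounts for one logarithm in Theorem \ref{main}.

\bigskip
\noindent{\bf Proof of Theorem \ref{distance}\ \ }
Let $\chi$ be the scale-invariant indicator function of the condition $d(A)/r(A)<\delta(A)^s$. Around a regular matrix, complete $(h,b,c)$ to a coordinate system $(h,b,c,\sigma)$ on a small neighborhood where all $|b_i|,|c_i|<1$. Let $\phi$ be continuous with compact support in this neighborhood. We claim that
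\begin{equation} \label{local}
\int_{r<1,\;\eta \le \eps}\phi\chi\;dA ~=~ (2-2s)^m\int_{r<1,\;\eta \le \eps}\phi\;dA ~+~ o(\eps^{2n+1}\ell^m).
\end{equation}

In both integrals, substitute
\[
h=\eps h', \qquad b_i=\eps^{t_i}\theta_i, \qquad c_i=\eps u_i/b_i,
\]
with $t_i>0$, $\theta_i \in \T$ and $u_i \in \C$. Then $dh\,db\,dc=\eps^{2n+1}\ell^m\,dh'\,du\,dt\,d\theta$, and the domain of integration becomes
\[
0 ~<~ L_A(h',u) ~\le~ \mu_A \quad \mbox{on}~ \T.
\]
On this domain, $(h',u)$ is bounded. When $\ell \ge 1$, the condition $|c_i|<1$ also forces $t_i<1+\big|\log|u_i|\big|$. Hence we may use dominated convergence.

Fix the new variables and let $\eps \downarrow 0$. If some $t_i>1$ and $u_i \ne 0$, the point leaves the neighborhood. If $t \in (0,1)^m$, then $A$ converges to the point with coordinates $(0,0,0,\sigma)$. The function $\phi$ and the Jacobian of the coordinates converge to limits independent of $t$. So does the indicator of the domain, for almost every $(h',u)$, since boundaries of convex sets are null.

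It remains to find the limit of $\chi$. The number $r(A)\delta(A)$ is the oscillation on $\T$ of $\lambda_{\min}(H_A)=\eps L_A(h',u)/\mu_A$, so $\delta(A)/\eps$ has a positive limit for almost every $(h',u)$. The distance $d_1(A)$ to the matrices with field of values the unit disk is comparable to
\[
|h|+\sum_i\min\{|b_i|,|c_i|\},
\]
and hence to $\eps^{\tau}$, where $\tau=\min_i\max\{t_i,1-t_i\}<1$. Since $r$ is Lipschitz and $1-\eps \le r(A)<1$, rescaling a nearest disk matrix shows that $d \le d_1=O(d+\eps)$. Thus $d(A)$ is also comparable to $\eps^\tau$, and $\chi$ converges almost everywhere to the indicator of $\{\tau>s\}$. This subset of $(0,1)^m$ has measure $(2-2s)^m$, which proves (\ref{local}).

Finally, choose a compact set of regular matrices carrying all but an arbitrarily small part of the limit measure in Proposition \ref{core}. Choose finitely many functions $\phi_k \ge 0$ as above, whose sum is at most one everywhere and equals one on that set. Apply (\ref{local}) to each $\phi_k\rho$, and bound the integral of the remainder $(1-\sum\phi_k)\rho$ by Proposition \ref{core}. We deduce that (\ref{local}) holds with $\phi=\rho$. Applying Lemma \ref{radial} with $\psi=\chi$ and with $\psi=1$ completes the proof.
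\finpf

Theorem \ref{distance} describes typical matrices of small divergence, and the worst ones can lie farther still from the disk matrices. Consider the weighted cycle in $\M^n$ with weights $2,t,\ldots,t$, for small $t>0$. As in Example \ref{cycle}, its divergence is of order $t^{n-1}$, while its distance to the singular matrices is $t$. The exponent in the following question therefore could not be improved.

\begin{que}
{\rm For each $n \ge 2$, is there a constant $C_n$ such that every nonzero $A \in \M^n$ satisfies $d(A) \le C_n\,r(A)\,\delta(A)^{1/(n-1)}$?}
\end{que}

\end{document}
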